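# FLARE MCMC without Bounded Density Ratios: Sharp Convergence Rates from the KL Divergence between Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** FLARE MCMC samples an expensive posterior with nested Markov chains run at $J$ coarser fidelities. Its known convergence rate contains the minimum of each density ratio between adjacent layers, and it is vacuous when one of these minima is zero. Its authors asked whether the minimum can be replaced by an expectation, so that the Kullback–Leibler (KL) divergence governs the rate. We prove that their recursion remains valid, up to a chosen tolerance, when each minimum is replaced by a conditional expectation that the KL divergence controls. If $K_0,\dots,K_{J-1}$ bound the divergences between adjacent layers, the worst-case total variation error after $n$ steps, averaged over the starting point, is asymptotic to $2K_0$ divided by the $J$-fold iterated logarithm of $n$. Rényi divergences give polynomial rates, whose exponent we determine. We also give inner chain lengths that are nearly optimal among all samplers, and a warm-up that works from every starting point.

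## 1. Introduction

Bayesian calibration of a simulator is usually carried out by Markov chain Monte Carlo (MCMC), and most of its cost lies in likelihood evaluations. When the simulator can be run at coarser resolutions, much of this cost can be moved to cheaper models. FLARE MCMC, introduced by Venkatesan et al. [1], does so recursively. The chain for the posterior $\pi_j$ obtains each proposal from a short chain for the next coarser posterior $\pi_{j+1}$.

The convergence theorem of [1] measures the agreement of two layers by $\min_\theta \pi_{j+1}(\theta)/\pi_j(\theta)$. A region of negligible probability can make this number arbitrarily small. For two Gaussians with the same covariance and different means it is zero, however close the means are. The authors leave open whether an expectation, and with it the KL divergence between adjacent layers, can take its place. This is also the divergence that their layer tuning minimizes.

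We answer this question for any number of layers and any inner chain lengths. Theorem 3.4 replaces the minimum by the mean of the ratio over its worst $v$-fraction. It contains the theorem of [1] as the limit $v\to0$, and it weakens the assumption on the coarsest chain. Theorems 3.6 and 3.7 give the worst-case rates under KL and Rényi constraints, with matching lower bounds. Theorem 3.8 shows that the lower bounds apply to every sampler that evaluates the densities.

Under KL constraints alone, no bound can be uniform in the starting point. Our bounds therefore hold for warm starts and on average over starts. Theorem 3.9 restores uniformity with a coarse-to-fine warm-up.

## 2. Background

We use the same symbol for a distribution on $\Theta\subset\mathbb R^R$ and for its Lebesgue density. Let $\mathcal F$ be the set of measurable functions with values in $[0,1]$, and write $\nu(f)=\int f\,d\nu$. The total variation distance is
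$$\|\nu_1-\nu_2\|=\sup_{f\in\mathcal F}\big(\nu_1(f)-\nu_2(f)\big).$$

### 2.1. The Minorization Bound

Let $P_j$ be the transition kernel at layer $j$, where $j=0$ is the true model and $j=J\ge1$ is the coarsest. Each step at layer $j$ uses $M_j\ge 1$ steps at layer $j+1$. Venkatesan et al. assume the global minorization condition
$$P_J(\theta,\cdot)\ge\xi_J\,\pi_J(\cdot)\qquad\text{for all }\theta, \tag{2.1}$$
with $\xi_J\in(0,1]$. They prove [1, Theorem 3.4] that
$$\|P_j^n(\theta,\cdot)-\pi_j\|\le(1-\xi_j^{\min})^n,\qquad 
\xi_j^{\min}=\big(1-(1-\xi^{\min}_{j+1})^{M_j}\big)\inf_\theta\frac{\pi_{j+1}(\theta)}{\pi_j(\theta)}, \tag{2.2}$$
where $\xi_J^{\min}=\xi_J$.

### 2.2. Related Work

Proposals generated by a chain for an approximate target go back to the surrogate transition method of Liu [2] and to delayed acceptance [3]. Lykkegaard et al. [4] gave a multilevel version. Sang et al. [5] extended (2.2) to blockwise updates, again through infima of density ratios. Kim and Rao [6] gave conditions under which one Metropolis correction preserves a spectral gap or uniform ergodicity. They require the ratio of the target to the approximation to be bounded above, which is the assumption that we remove.

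Unbounded ratios are well understood for the independence sampler, which is the case $J=1$ with exact draws from $\pi_1$. Geometric ergodicity then fails [7], and subgeometric rates follow from weak Poincaré inequalities [8]. Deligiannidis et al. [9] obtained the rate $n^{-(\alpha-1)}$ when the weight has a finite $\alpha$th moment. Daeijavad and Asoodeh [10] gave warm-start bounds in terms of the tail of the weight. For importance sampling and approximate rejection sampling, sample sizes exponential in the KL divergence were established by Chatterjee and Diaconis [11] and by Block and Polyanskiy [12]. These results use independent draws from a single approximation. In FLARE MCMC the proposals come from chains that have not mixed, and for $J\ge2$ those chains need not be geometrically ergodic themselves.

Our argument borrows several ideas. Its two steps, taking a power and applying a Metropolis correction, follow [1]. Truncation of the weight is used in [10, 11, 12], and our hidden-set lower bound is in the spirit of [12]. Disregarding small sets, at the price of the initial discrepancy on such sets, is due to Lovász and Simonovits [13]. Our tolerances compose across layers as testing trade-off curves do in group privacy [14]. The new ingredient is a form of minorization that tolerates exceptional sets and passes through both steps with no loss in the constants.

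## 3. FLARE MCMC without Bounded Density Ratios

### 3.1. Algorithm Specification

Let $\Theta_j=\{\pi_j>0\}$. As in [1], we assume $\Theta_0\subset\dots\subset\Theta_J$. On $\Theta_j$, put
$$r_j=\pi_{j+1}/\pi_j .$$
The coarsest kernel $P_J$ is any $\pi_J$-reversible kernel on $\Theta_J$. We call $(\pi_0,\dots,\pi_J,P_J)$ a *hierarchy*.

For $j<J$, a step of $P_j$ from $\theta\in\Theta_j$ draws $\tilde\theta$ from $Q_j(\theta,\cdot)$, where $Q_j=P_{j+1}^{M_j}$. A proposal outside $\Theta_j$ is rejected. Any other proposal is accepted with probability
$$\mathcal A_j(\theta\to\tilde\theta)=\min\big(1,\ r_j(\theta)/r_j(\tilde\theta)\big).$$
By induction on the layers, $P_j$ is $\pi_j$-reversible.

The targets are fixed throughout. The results apply to the tuned targets of [1] once the tuning parameters are frozen, but we do not analyze continuing adaptation.

### 3.2. Convergence Rate

We first define the expectation that replaces the minimum.

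**Definition 3.1.** For $0<v<1$, the *tail mean* of $r_j$ is
$$\bar r_j(v)=\min\big\{\mathbb E_{\pi_j}[r_j\mid A]\ :\ A\subset\Theta_j,\ \pi_j(A)=v\big\}.$$
A *tolerance sequence* starts from $v_0\in(0,\frac12)$ and continues by
$$v_{j+1}=\rho_jv_j,\qquad 0<\rho_j\le\bar r_j(v_j).$$
It is *maximal* if $\rho_j=\bar r_j(v_j)$ for all $j<J$.

Since $\pi_j$ has no atoms, there are $c>0$ and a set $A$ with
$$\{r_j<c\}\subset A\subset\{r_j\le c\},\qquad\pi_j(A)=v. \tag{3.1}$$
This set attains the minimum, so $0<\bar r_j(v)\le\min(1,c)$. As $v\downarrow0$, the tail mean decreases to the essential infimum of $r_j$.

**Definition 3.2.** Let $\xi\in(0,1]$. A kernel $P$ with invariant distribution $\pi$ satisfies the *trimmed minorization condition* $\mathrm{TM}(\xi,v)$ if for every $f\in\mathcal F$ there is $\ell\in\mathcal F$ with $\pi(\ell)\ge1-v$ and
$$Pf(\theta)\ge\xi\,\big(\pi(f)-v\big)_+\,\ell(\theta)\qquad\text{for all }\theta .$$
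It satisfies the condition *strongly* if one $\ell$ serves for all $f$.

Ordinary minorization is the case $v=0$, $\ell\equiv1$. Given a tolerance sequence, we assume one of the following for the coarsest chain.

- **(A)** There are $\xi_J\in(0,1]$ and a set $C$ with $\pi_J(C)\ge1-v_J$ such that $P_J(\theta,\cdot)\ge\xi_J\pi_J(\cdot\cap C)$ for all $\theta\in C$.
- **(B)** The norm $\lambda$ of $P_J$ on mean-zero functions in $L^2(\pi_J)$ satisfies $\lambda^{M_{J-1}}\le v_J$. In this case we set $\xi_J=1$.

Condition (2.1) implies (A) for every tolerance sequence. Gaussian random walk Metropolis with a positive continuous target on $\mathbb R^R$ satisfies (A) with $C$ a ball and $\xi_J$ depending on $v_J$. Condition (B) needs only a spectral gap and a long enough innermost chain.

**Lemma 3.3.** *Fix a tolerance sequence, assume (A) or (B), and define*
$$\xi_j=\big(1-(1-\xi_{j+1})^{M_j}\big)\,\rho_j,\qquad 0\le j<J. \tag{3.2}$$
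*Then $P_j^n$ satisfies $\mathrm{TM}(1-(1-\xi_j)^n,v_j)$ for all $j<J$ and $n\ge1$. Under (A) this holds strongly, and also for $j=J$.*

The proof is in Appendix A. The initial distribution $\nu$ enters the bound through its discrepancy on small sets,
$$\Delta_j(\nu)=\sup\{|\nu(g)-\pi_j(g)| : g\in\mathcal F,\ \pi_j(g)\le v_j\}.$$
If $|d\nu/d\pi_j-1|\le H$, then $\Delta_j(\nu)\le Hv_j$. We also use the average error
$$\beta_n=\mathbb E_{\theta\sim\pi_0}\|P_0^n(\theta,\cdot)-\pi_0\| .$$

**Theorem 3.4.** *Fix a tolerance sequence, let $\xi_j$ be given by (3.2), and let $j<J$ and $n\ge1$.*

*(a) Under (A) or (B), every initial distribution $\nu$ on $\Theta_j$ satisfies*
$$\|\nu P_j^n-\pi_j\|\le\big(1-(1-2v_j)\xi_j\big)^n+\Delta_j(\nu).$$

*(b) Under (A), there is $g_{j,n}\in\mathcal F$ with $\pi_j(g_{j,n})\le v_j$ such that*
$$\|P_j^n(\theta,\cdot)-\pi_j\|\le(1-\xi_j)^n+v_j+g_{j,n}(\theta)\qquad\text{for all }\theta\in\Theta_j.$$
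*In particular, $\beta_n\le(1-\xi_0)^n+2v_0$.*

*Proof.* We drop the index $j$.

(a) For a distribution $\mu$, let $\mu-\pi=\sigma^+-\sigma^-$ be the Jordan decomposition. Both parts have mass $d=\|\mu-\pi\|$. Given $f\in\mathcal F$, put $a=\xi(\pi(f)-v)_+$ and $b=\xi(1-\pi(f)-v)_+$, so that $a+b\ge(1-2v)\xi$. Lemma 3.3, applied to $f$ and to $1-f$, gives $g,g'\in\mathcal F$ with $\pi$-means at most $v$ and
$$a(1-g)\le Pf\le1-b(1-g').$$
Therefore
$$(\mu P-\pi)(f)=\sigma^+(Pf)-\sigma^-(Pf)\le d-b\big(d-\sigma^+(g')\big)-a\big(d-\sigma^-(g)\big). \tag{3.3}$$
Restricting $g'$ and $g$ to the two sets of a Hahn decomposition shows that $\sigma^+(g')$ and $\sigma^-(g)$ are at most $\Delta(\mu)$. They are also at most $d$. Hence
$$\|\mu P-\pi\|\le d-(1-2v)\xi\,\big(d-\Delta(\mu)\big)_+ .$$
Since $P$ maps $\mathcal F$ into itself and preserves $\pi$-means, $\Delta(\nu P^i)\le\Delta(\nu)$ for all $i$. Thus $(\|\nu P^i-\pi\|-\Delta(\nu))_+$ contracts by the factor $1-(1-2v)\xi$ at each step.

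(b) Let $\eta=1-(1-\xi)^n$, and let $\ell$ be the single function that Lemma 3.3 gives for $P^n$. For every $f\in\mathcal F$,
$$\pi(f)-P^nf\le v+(\pi(f)-v)_+(1-\eta\ell)\le v+(1-\eta)+(1-\ell).$$
Take $g_{j,n}=1-\ell$. ∎

For the maximal sequence, (3.2) is the recursion (2.2) with the infimum replaced by a conditional expectation. It always gives $\xi_j>0$. Under (2.1) it gives $\xi_j\ge\xi_j^{\min}$, so letting $v_0\to0$ in (b) recovers (2.2) for almost every $\theta$. When the infima are positive, the proof also runs with $v_j=0$, $c=\rho_j=\inf r_j$ and $\ell\equiv1$, and recovers (2.2) for every $\theta$. Section 4.1 shows that (3.2) is sharp for every choice of the parameters.

Since $\xi\le1-(1-\xi)^M\le M\xi$, we also have
$$\xi_J\frac{v_J}{v_0}\ \le\ \xi_0\ \le\ M_0\cdots M_{J-1}\,\xi_J\frac{v_J}{v_0}. \tag{3.4}$$

### 3.3. Rates from the Divergence between Layers

Unlike the minimum, the tail mean is bounded below by a function of the KL divergence. The proofs for this subsection are in Appendix B.

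**Lemma 3.5.** *If $\mathrm{KL}(\pi_j\Vert\pi_{j+1})\le K_j$, then*
$$\bar r_j(v)\ge e^{-1-K_j/v}\qquad\text{and}\qquad\sqrt{\bar r_j(v)}\ge1-\sqrt{K_j/v}.$$

Theorem 3.4 therefore holds with
$$\xi_j=\big(1-(1-\xi_{j+1})^{M_j}\big)\,e^{-1-K_j/v_j},\qquad v_{j+1}=v_j\,e^{-1-K_j/v_j}. \tag{3.5}$$
This answers the question in [1]. Each layer in (3.5) adds one exponential, and the next theorem shows that this is necessary. Let $L_J$ denote the $J$-fold iterated natural logarithm.

**Theorem 3.6.** *Fix $J$, $\xi_J$, the lengths $M_j$, and $K_0,\dots,K_{J-1}>0$. Let $\mathcal K$ be the class of hierarchies that satisfy (2.1) and $\mathrm{KL}(\pi_j\Vert\pi_{j+1})\le K_j$ for all $j<J$.*

*(a) For every hierarchy in $\mathcal K$ and every $n$,*
$$\beta_n\le\Big(1-\frac{\xi_J}4\Big)^n+8\Big(\sum_{j<J}\sqrt{K_j}\Big)^2 .$$

*(b) As $n\to\infty$,*
$$\sup_{\mathcal K}\beta_n=(1+o(1))\frac{2K_0}{L_J(n)},\qquad 
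\sup_{\mathcal K}\ \sup_{\nu\le2\pi_0}\|\nu P_0^n-\pi_0\|=(1+o(1))\frac{K_0}{L_J(n)} .$$

*(c) For every $n$, $\ \sup_{\mathcal K}\sup_\theta\|P_0^n(\theta,\cdot)-\pi_0\|=1$.*

Part (a) is the relevant bound when the layers are close. The finest chain then keeps a quarter of the coarsest chain's minorization rate, for any number of layers, until the error reaches the scale of the divergences. Part (b) describes the worst case below that scale. Part (c) shows that the minimum in (2.2) cannot be exchanged for a function of the KL divergences while keeping the bound uniform in $\theta$.

Higher moments of the ratio give polynomial rates.

**Theorem 3.7.** *Fix $J$, $\xi_J$, the lengths $M_j$, and numbers $\alpha_j>1$ and $D_j>1$. Let $\mathcal R$ be the class of hierarchies that satisfy (2.1) and $\int\pi_j^{\alpha_j}\pi_{j+1}^{1-\alpha_j}\le D_j$ for all $j<J$. Then, as $n\to\infty$,*
$$\sup_{\mathcal R}\beta_n\asymp n^{-s},\qquad s=\Big(\prod_{j<J}\frac{\alpha_j}{\alpha_j-1}-1\Big)^{-1}.$$

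For $J=1$ this gives $s=\alpha_0-1$, the exponent of [9], now for Markov proposals. Bounded $\chi^2$ divergences between adjacent layers give $s=1/(2^J-1)$.

### 3.4. Optimal Number of Inner Steps $M$

The lengths in [1, Lemma 3.5] optimize the bound (2.2) one layer at a time. We choose all lengths together and compare the result with every other sampler. Given a tolerance sequence, put
$$N_k=\frac{v_0}{v_{k+1}}\quad(k<J),\qquad N_J=\frac{N_{J-1}}{\xi_J},\qquad m_k=2^{\lceil\log_2(N_k/N_0)\rceil},\qquad M_k=\frac{m_{k+1}}{m_k}. \tag{3.6}$$
The $N_k$ are nondecreasing, so the $M_k$ are positive integers.

A *sampler* is any randomized algorithm that receives a draw from some $\nu\le2\pi_0$, evaluates the densities at adaptively chosen points, and returns a point. It may also simulate $P_J$. One hierarchy is *no more divergent* than another if every $f$-divergence between each adjacent pair of its layers is at most the corresponding divergence in the other.

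**Theorem 3.8.** *Consider a hierarchy with a tolerance sequence that satisfies (A) and $v_0\le\frac14$. Let $0<\gamma<1$.*

*(a) With the lengths (3.6) and any start $\nu\le2\pi_0$, FLARE MCMC reaches error at most $(1+\gamma)v_0$ using at most*
$$6(J+1)\,N_k\log\frac1{\gamma v_0}$$
*steps at each layer $k\le J$.*

*(b) Suppose the sequence is maximal, and let $k<J$. Let a sampler make at most $N$ evaluations of $\pi_0,\dots,\pi_k$ in total, with unlimited access to the coarser layers. Then its error is at least $v_0\big(1-(N+1)/N_k\big)$ on some hierarchy that satisfies (2.1) and is no more divergent than the given one.*

*(c) Every sampler that makes at most $n$ evaluations has worst-case error at least $(1-o(1))K_0/L_J(n)$ over $\mathcal K$.*

The proof is in Appendix C. A step at layer $k$ costs one new evaluation of $\pi_k$. By (b), error $(1-\gamma)v_0$ requires at least $\gamma N_k-1$ evaluations at layer $k$ or finer. Thus one choice of lengths, made without reference to the evaluation costs, is nearly optimal at all layers $k<J$ simultaneously.

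Under (3.5) we have $N_0=e^{1+K_0/v_0}$, so the higher exponentials fall only on the cheaper layers. By (c) and Theorem 3.6(b), FLARE MCMC is asymptotically minimax over $\mathcal K$, including the constant.

### 3.5. Arbitrary Starting Points

Theorem 3.6(c) reflects a chain that starts in a region that the coarse models underweight. The following warm-up avoids this problem by importance resampling [15] between layers. Let $\Lambda=\log(1/v_0)$.

**Warm-up.** From any $\theta\in\Theta_J$, run $\lceil\Lambda/\xi_J\rceil$ steps of $P_J$. Then, for $j=J-1,\dots,0$:

1. From the current point $Y_0$, generate $Y_1,\dots,Y_T$, where $T=\lceil32\Lambda/\rho_j\rceil$. Each point follows from the previous one by $\lceil1/\xi_{j+1}\rceil$ steps of $P_{j+1}$.
2. Select one of $Y_1,\dots,Y_T$ with probability proportional to $\pi_j(Y_i)/\pi_{j+1}(Y_i)$. If all weights vanish, use a fixed point of $\Theta_0$.
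3. From the selected point, run $\lceil\Lambda/\xi_j\rceil$ steps of $P_j$.

The warm-up does not require normalizing constants.

**Theorem 3.9.** *Assume (2.1), and fix a tolerance sequence with $v_0\le\frac14$. For every starting point, the law of the output is within $(37J+1)v_0$ of $\pi_0$. The warm-up costs no more than $68(J+1)\Lambda/\xi_0$ steps of $P_0$.*

The proof is in Appendix D. Over $\mathcal K$, a budget of $n$ steps therefore gives error $O(1/L_J(n))$ uniformly in the starting point.

## 4. Examples

### 4.1. Two-Cell Hierarchies

Let $\frac12>v_0\ge\dots\ge v_J>0$ and $\xi_J\in(0,1]$. Regard $\Theta=[0,1)$ as a circle, and let $A$ be an arc of length $v_J$. Let $\pi_j$ be constant on $A$ and on its complement, with $\pi_j(A)=v_j$. In particular, $\pi_J$ is uniform. Put $P_J(\theta,\cdot)=\xi_J\pi_J+(1-\xi_J)\delta_\theta$.

The ratio $r_j$ equals $\rho_j=v_{j+1}/v_j\le1$ on $A$ and $(1-v_{j+1})/(1-v_j)\ge1$ elsewhere. Hence $(v_j)$ is a maximal tolerance sequence for this hierarchy.

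**Proposition 4.1.** *With $\xi_0$ given by (3.2), the two-cell hierarchy satisfies*
$$P_0^n(\theta,A)-\pi_0(A)=(1-\xi_0)^n\big(\mathbf 1_A(\theta)-v_0\big), \tag{4.1}$$
*and so $\beta_n\ge2v_0(1-v_0)(1-\xi_0)^n$. If $(v_j)$ is a maximal tolerance sequence of another hierarchy, then the two-cell hierarchy is no more divergent than that one.*

*Proof.* We show by downward induction that $P_j(\theta,A)=(1-\xi_j)\mathbf 1_A(\theta)+\xi_jv_j$. This holds for $j=J$. If it holds for $j+1$, then
$$Q_j(\theta,A)=(1-\eta)\mathbf 1_A(\theta)+\eta v_{j+1},\qquad \eta=1-(1-\xi_{j+1})^{M_j}.$$
Moves into $A$ are always accepted, so from outside $A$ they have probability $\eta v_{j+1}=\xi_jv_j$. Moves out of $A$ have probability
$$\eta(1-v_{j+1})\cdot\rho_j\frac{1-v_j}{1-v_{j+1}}=\xi_j(1-v_j).$$
This completes the induction. Thus $\mathbf 1_A-v_0$ is an eigenfunction of $P_0$ with eigenvalue $1-\xi_0$, which gives (4.1).

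Each divergence between layers $j$ and $j+1$ here equals the divergence between the Bernoulli laws with parameters $v_j$ and $v_{j+1}$. In the other hierarchy, the set (3.1) with $v=v_j$ has these same two probabilities. The data processing inequality gives the last claim. ∎

Consider any hierarchy satisfying (2.1), with its maximal sequence. Theorem 3.4 gives $\beta_n\le3v_0$ once $(1-\xi_0)^n\le v_0$. The associated two-cell hierarchy has $\beta_n\ge v_0/2$ as long as $(1-\xi_0)^n\ge\frac12$. So no analysis based on $\xi_J$ and upper bounds on adjacent divergences can improve our mixing time, apart from a factor $\log_2(1/v_0)$ in time and a constant factor in accuracy.

### 4.2. Gaussian Layers

Let $\pi_j=\mathcal N(\mu_j,\Sigma)$ with distinct means, so that $\xi_0^{\min}=0$. Write $K_j=\mathrm{KL}(\pi_j\Vert\pi_{j+1})$ and $\kappa=(\sum_j\sqrt{K_j})^2$.

Under $\pi_j$ we have $r_j=\exp(-\sqrt{2K_j}\,Z-K_j)$ with $Z$ standard normal. The maximal sequence is therefore $v_j=\mathbb P(Z>z_j)$ with $z_{j+1}=z_j+\sqrt{2K_j}$. Jensen's inequality and the standard bound $\mathbb E[Z\mid Z>z_0]\le\sqrt{2\log(1/v_0)}$ give, through (3.4),
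$$\xi_0\ \ge\ \xi_J\,\mathbb E\big[e^{-\sqrt{2\kappa}Z-\kappa}\mid Z>z_0\big]\ \ge\ \xi_J\exp\Big(-\kappa-2\sqrt{\kappa\log(1/v_0)}\Big).$$
Under (2.1), average error $3v_0$ is thus reached in fewer steps than any fixed positive power of $1/v_0$, as $v_0\to0$.

## 5. Summary

The minimum density ratio in the convergence rate of FLARE MCMC can be replaced by a tail mean, and hence by a function of the KL divergence between adjacent layers. The price is an additive tolerance and a condition on the start, and a warm-up removes the latter. The resulting recursion is attained by two-cell hierarchies. It determines the worst-case rates under KL and Rényi constraints, and it gives inner chain lengths that no sampler can substantially improve in the worst case.

## Appendix A. Convergence Rate Proofs

We show that trimmed minorization passes through powers and through the Metropolis correction. An inner chain may carry mass into an exceptional region at every step. The first lemma shows that the tolerance nevertheless does not grow with the length of the chain.

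**Lemma A.1.** *If $P$ satisfies $\mathrm{TM}(\xi,v)$, then $P^M$ satisfies $\mathrm{TM}(1-(1-\xi)^M,v)$. The strong form is also preserved.*

*Proof.* Let $f\in\mathcal F$ and $a=\pi(f)-v$. If $a\le0$, any $\ell$ works, so assume $a>0$. Put $c_m=\xi(1-\xi)^m$. Starting from $f_0=f$, we construct $f_m\in\mathcal F$ with
$$\pi(f_m)-v\ge(1-\xi)^ma .$$
Given $f_m$, the hypothesis provides $\ell_m\in\mathcal F$ with $\pi(\ell_m)\ge1-v$ and $Pf_m\ge ac_m\ell_m$. Define $f_{m+1}=Pf_m-ac_m\ell_m$. Then $f_{m+1}\in\mathcal F$, and invariance of $\pi$ gives
$$\pi(f_{m+1})-v\ge(1-\xi)^ma-ac_m=(1-\xi)^{m+1}a .$$

Let $\eta=\sum_{m<M}c_m=1-(1-\xi)^M$. Unrolling the construction gives
$$P^Mf=f_M+a\eta\ell\ \ge\ a\eta\ell,\qquad\text{where}\quad\ell=\frac1\eta\sum_{m<M}c_mP^{M-1-m}\ell_m .$$
The function $\ell$ is a convex combination of members of $\mathcal F$ whose $\pi$-means are at least $1-v$. In the strong case, the $\ell_m$ can all be taken equal to one fixed function, and then $\ell$ does not depend on $f$. ∎

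**Lemma A.2.** *If $Q_j$ satisfies $\mathrm{TM}(\eta,v_{j+1})$ with respect to $\pi_{j+1}$, then $P_j$ satisfies $\mathrm{TM}(\eta\rho_j,v_j)$. The strong form is also preserved.*

*Proof.* Take $c$ and $A$ from (3.1) with $v=v_j$, so that $c\ge\rho_j$. On $\Theta_j$ define
$$h=\min(1,r_j/c),\qquad\tilde h=\min(1,c/r_j),$$
and extend functions on $\Theta_j$ by zero. Then
$$\mathcal A_j(\theta\to\tilde\theta)\ge h(\theta)\,\tilde h(\tilde\theta),\qquad \tilde h\,\pi_{j+1}=c\,h\,\pi_j. \tag{A.1}$$
The inequality holds because the product is at most $1$ and at most $r_j(\theta)/r_j(\tilde\theta)$. Both sides of the identity equal $\min(\pi_{j+1},c\pi_j)$. Moreover,
$$\delta:=\pi_j(1-h)=\int_A\Big(1-\frac{r_j}c\Big)d\pi_j=v_j-\frac{v_j\bar r_j(v_j)}c\le v_j-\frac{v_{j+1}}c. \tag{A.2}$$

Let $f\in\mathcal F$, and let $\ell$ be the function that the hypothesis provides for $\tilde hf$. Discarding rejected moves and using (A.1),
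$$P_jf\ \ge\ h\,Q_j(\tilde hf)\ \ge\ \eta\,\big(\pi_{j+1}(\tilde hf)-v_{j+1}\big)_+\,h\ell .$$
By (A.1) and (A.2),
$$\pi_{j+1}(\tilde hf)-v_{j+1}=c\,\pi_j(hf)-v_{j+1}\ge c\big(\pi_j(f)-\delta\big)-v_{j+1}\ge c\big(\pi_j(f)-v_j\big).$$
Since $c\ge\rho_j$, we obtain $P_jf\ge\eta\rho_j(\pi_j(f)-v_j)_+\,h\ell$. Finally,
$$\pi_j(1-h\ell)=\delta+\frac1c\,\pi_{j+1}\big(\tilde h(1-\ell)\big)\le\delta+\frac{v_{j+1}}c\le v_j .$$
If $\ell$ does not depend on $f$, neither does $h\ell$. ∎

*Proof of Lemma 3.3.* Under (A),
$$P_Jf\ge\xi_J\pi_J(f\mathbf 1_C)\mathbf 1_C\ge\xi_J(\pi_J(f)-v_J)_+\mathbf 1_C .$$
So $P_J$ satisfies $\mathrm{TM}(\xi_J,v_J)$ strongly. Apply Lemmas A.1 and A.2 alternately.

Under (B), the same induction applies once we show that $Q=Q_{J-1}$ satisfies $\mathrm{TM}(1,v)$ with $v=v_J$. Let $f\in\mathcal F$ with $u=\pi_J(f)>v$, and put $\ell=\min(1,Qf/(u-v))$. Then $Qf\ge(u-v)\ell$. With $S=\{Qf<u-v\}$ and $t=\pi_J(S)$,
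$$(u-v)\,\pi_J(1-\ell)=\int_S(u-v-Qf)\,d\pi_J .$$
If $t\le v$, the integral is at most $v(u-v)$. If $t>v$, use $\|Qf-u\|_{L^2(\pi_J)}\le v\sqrt u$ and the Cauchy–Schwarz inequality. The integral is then at most
$$v\sqrt{tu}-vt\le v\big(\max(t,u)-t\big)\le v(u-v).$$
In both cases $\pi_J(\ell)\ge1-v$. ∎

We record one further consequence of (A):
$$\beta_{2n}\le\big((1-\xi_0)^n+2v_0\big)\beta_n+2v_0. \tag{A.3}$$
To prove it, apply (3.3) to the kernel $P_0^n$, with $1-(1-\xi_0)^n$ in place of $\xi$. By the strong form, $g=g'$ is a single function with $\pi_0(g)\le v_0$. Since $\sigma^+\le\mu$ and $\sigma^-\le\pi_0$,
$$\|\mu P_0^n-\pi_0\|\le\big((1-\xi_0)^n+2v_0\big)\|\mu-\pi_0\|+\mu(g)+\pi_0(g).$$
Take $\mu=P_0^n(\theta,\cdot)$ and average over $\theta\sim\pi_0$.

## Appendix B. Divergence Rate Proofs

*Proof of Lemma 3.5.* Let $A$ attain $\rho=\bar r_j(v)$. Use Jensen's inequality on $A$, and $-\log r\ge1-r$ on $\Theta_j\setminus A$. Since $\pi_{j+1}(\Theta_j\setminus A)\le1-v\rho$,
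$$K_j\ge\int(-\log r_j)\,d\pi_j\ge-v\log\rho+(1-v)-(1-v\rho)=v(\rho-1-\log\rho).$$
The last bracket is at least $-1-\log\rho$. Because $-\log\rho\ge2(1-\sqrt\rho)$, it is also at least $(1-\sqrt\rho)^2$. ∎

*Proof of Theorem 3.6.* (a) Put $\kappa=(\sum_j\sqrt{K_j})^2$. The claim is trivial unless $\kappa<\frac18$. By Lemma 3.5, $v_0=4\kappa$ and $\sqrt{v_{j+1}}=\sqrt{v_j}-\sqrt{K_j}$ define a tolerance sequence, and it ends at $v_J=\kappa$. Then (3.4) gives $\xi_0\ge\xi_J/4$, and Theorem 3.4(b) applies.

(b) For $\tau\in\{0,1\}$, consider $x_j=1/v_j$ defined by
$$x_{j+1}=x_j\exp(\tau+K_jx_j).$$
As $x_0\to\infty$ we have $\log x_{j+1}\sim K_jx_j$, and hence $\log\log x_{j+1}\sim\log x_j$. Taking logarithms preserves asymptotic equivalence of quantities that tend to infinity. Induction and $\log x_0=o(\log x_J)$ therefore give
$$L_J(x_J)\sim L_J(x_J/x_0)\sim K_0x_0. \tag{B.1}$$
Fix $0<\gamma<1$.

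For the upper bounds, take $\tau=1$ and $v_0=(1+\gamma)K_0/L_J(n)$. By Lemma 3.5, this gives a tolerance sequence for every hierarchy in $\mathcal K$ when $n$ is large. By (B.1), $x_J\le n$ for large $n$, so (3.4) gives $n\xi_0\ge\xi_Jx_0$. The geometric terms in Theorem 3.4 are then at most $e^{-\xi_Jx_0/2}=o(v_0)$. Also, $\nu\le2\pi_0$ implies $\Delta_0(\nu)\le v_0$. The two errors are thus at most $(2+o(1))v_0$ and $(1+o(1))v_0$, uniformly over $\mathcal K$.

For the lower bounds, take $\tau=0$ and $v_0=(1-\gamma)K_0/L_J(n)$. The two-cell hierarchy belongs to $\mathcal K$, because
$$\mathrm{KL}(\pi_j\Vert\pi_{j+1})=v_j\log\frac{v_j}{v_{j+1}}+(1-v_j)\log\frac{1-v_j}{1-v_{j+1}}\le v_j\log\frac{v_j}{v_{j+1}}=K_j .$$
Since $L_J(tn)\sim L_J(n)$ for every fixed $t>0$, (B.1) implies
$$n\,v_J/v_0\to0. \tag{B.2}$$
By (3.4), $(1-\xi_0)^n\to1$. Proposition 4.1 gives $\beta_n\ge(2-o(1))v_0$. The uniform distribution $\nu=\pi_J$ satisfies $\nu\le2\pi_0$, and by (4.1) its error is at least $(v_0-v_J)(1-\xi_0)^n=(1-o(1))v_0$. Now let $\gamma\to0$.

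(c) Fix $n$ and let $v_0\to0$ in the same two-cell family. Then $\xi_0\to0$, and for $\theta\in A$ the right side of (4.1) tends to $1$. ∎

*Proof of Theorem 3.7.* Put $q_j=\alpha_j/(\alpha_j-1)$. Hölder's inequality gives $\pi_j(A)\le D_j^{1/\alpha_j}\pi_{j+1}(A)^{1/q_j}$ for every set $A$. Hence
$$v_{j+1}=D_j^{-1/(\alpha_j-1)}v_j^{q_j}$$
defines a tolerance sequence. By (3.4), $\xi_0\ge c_1v_0^{1/s}$, where $c_1>0$ depends only on the parameters of the class.

Choose $t$ with $\exp(-c_1t^{1/s})\le2^{-s-2}$ and set $v_0=tn^{-s}$. For all $n$ at least some $n_*$, we have $2v_0\le2^{-s-2}$. Then (A.3) yields
$$(2n)^s\beta_{2n}\le\tfrac12\,n^s\beta_n+2^{s+1}t .$$
So $n^s\beta_n$ is bounded along $n=2^in_*$, uniformly over $\mathcal R$. Since $\beta_n$ is nonincreasing, the upper bound follows.

For the lower bound, put $v_{j+1}=(D_j-1)^{-1/(\alpha_j-1)}v_j^{q_j}$. This sequence decreases when $v_0$ is small. Its two-cell hierarchy satisfies
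$$\int\pi_j^{\alpha_j}\pi_{j+1}^{1-\alpha_j}\le v_j^{\alpha_j}v_{j+1}^{1-\alpha_j}+1=D_j .$$
By (3.4), $\xi_0\le c_2v_0^{1/s}$ for a constant $c_2$. Taking $v_0=(2c_2n)^{-s}$ gives $(1-\xi_0)^n\ge\frac12$, and Proposition 4.1 gives $\beta_n\ge v_0/2$. ∎

## Appendix C. Optimal $M$ Proof

*Proof of Theorem 3.8.* (a) The inequality $(1-\xi)^M\le1/(1+M\xi)$ turns (3.2) into
$$\frac1{\xi_j}\le\frac1{\rho_j}\Big(1+\frac1{M_j\xi_{j+1}}\Big).$$
Since $m_k=M_0\cdots M_{k-1}$ and $N_k/N_0\le m_k\le2N_k/N_0$, iteration gives
$$\frac1{\xi_0}\le\sum_{k=0}^J\frac{N_k}{m_k}\le(J+1)N_0 .$$
By Theorem 3.4(a), the error after $n$ steps is at most $e^{-n\xi_0/2}+v_0$. It suffices to take
$$n=\Big\lceil2(J+1)N_0\log\frac1{\gamma v_0}\Big\rceil\le3(J+1)N_0\log\frac1{\gamma v_0}.$$
These steps use $nm_k\le2nN_k/N_0$ steps at layer $k$.

(b) On the circle, let $A_u$ be the arc of length $v_{k+1}$ that begins at $u$. For $j\le k$, let $\pi_j$ be constant on $A_u$ and on its complement, with $\pi_j(A_u)=v_j$. Let $\nu$ and all $\pi_j$ with $j>k$ be uniform, and take $P_J$ as in Section 4.1. Then $\nu\le2\pi_0$, and (2.1) holds. By the data processing argument of Proposition 4.1, the hierarchy is no more divergent than the given one. The only information about $u$ comes from evaluations of $\pi_0,\dots,\pi_k$, and their values outside $A_u$ do not depend on $u$.

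Fix all of the sampler's randomness, including its draws from $\nu$ and from the coarser layers. Consider the run in which every evaluation of $\pi_0,\dots,\pi_k$ returns the value outside the arc, stopped if it requests more than $N$ of them. This run does not depend on $u$. It has at most $N$ such query points and at most one output.

If $A_u$ contains none of these points, the true run is identical and its output lies outside $A_u$. For uniform $u$, the arc contains one of them with probability at most $(N+1)v_{k+1}$. Averaging over the sampler's randomness, there is a $u$ for which the output lies in $A_u$ with probability at most $(N+1)v_{k+1}$. As $\pi_0(A_u)=v_0$, the claim follows.

(c) Apply (b) with $k=J-1$ and $N=n$ to the two-cell hierarchy used for the lower bound in Theorem 3.6(b). By (B.2), $(n+1)/N_{J-1}\to0$. The error is thus at least $(1-o(1))(1-\gamma)K_0/L_J(n)$ for every $\gamma\in(0,1)$. ∎

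## Appendix D. Warm-up Proof

*Proof of Theorem 3.9.* By (2.1), the initial run ends within $e^{-\Lambda}=v_0$ of $\pi_J$. Each later stage is a Markov kernel, so it does not increase total variation distance. It therefore suffices to show that stage $j$, started from $Y_0\sim\pi_{j+1}$, ends within $37v_0$ of $\pi_j$.

On $\Theta_{j+1}$, put $w=\pi_j/\pi_{j+1}$ and $f=\min(1,\rho_jw)$. By (3.1), $\pi_j(r_j<\rho_j)\le v_j$. Hence
$$\pi_{j+1}(f)-v_{j+1}\ge\rho_j(1-v_j)-\rho_jv_j\ge\rho_j/2 .$$
By Lemma 3.3, the kernel $G$ of the chain $(Y_i)$ satisfies $\mathrm{TM}(\frac12,v_{j+1})$. So $Gf\ge\rho_j\ell/4$ for some $\ell\in\mathcal F$ with $\pi_{j+1}(\ell)\ge1-v_{j+1}$.

Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $G(e^{-f})\le e^{-\rho_j\ell/8}$. Conditioning successively gives
$$\mathbb E\exp\Big(\frac{\rho_j}8\sum_{i=0}^{T-1}\ell(Y_i)-\sum_{i=1}^Tf(Y_i)\Big)\le1 .$$
By Markov's inequality, the event that both $\sum_{i=0}^{T-1}\ell(Y_i)\ge T/2$ and $\sum_{i=1}^Tf(Y_i)<\rho_jT/32$ has probability at most $e^{-\rho_jT/32}\le v_0$. By stationarity and Markov's inequality, the event $\sum_{i=0}^{T-1}\ell(Y_i)<T/2$ has probability at most $2v_{j+1}$. As $w\ge f/\rho_j$,
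$$\mathbb P\Big(\sum_{i=1}^Tw(Y_i)<T/32\Big)\le3v_0 .$$
The law $\nu$ of the selected point therefore satisfies, for all $g\in\mathcal F$,
$$\nu(g)\le3v_0+\frac{32}T\,\mathbb E\sum_{i=1}^Tw(Y_i)g(Y_i)=3v_0+32\,\pi_j(g).$$
Integrate Theorem 3.4(b) against $\nu$. The error after step 3 is at most $v_0+v_j+3v_0+32v_j\le37v_0$.

For the cost, (3.2) gives $\xi_j\le\rho_j$ and $\xi_j\le M_j\xi_{j+1}\rho_j$. Step 1 thus uses at most $66M_j\Lambda/\xi_j$ steps of $P_{j+1}$, and step 2 uses at most $33\Lambda/\xi_j$ evaluations of $\pi_j$. Together they cost no more than $66\Lambda/\xi_j$ steps of $P_j$. Step 3 adds at most $2\Lambda/\xi_j$ such steps, and the initial run obeys the same bound with $j=J$.

Finally, $1/\xi_j\le M_0\cdots M_{j-1}/\xi_0$, and one step of $P_0$ contains $M_0\cdots M_{j-1}$ steps of $P_j$. So each of the $J+1$ stages costs no more than $68\Lambda/\xi_0$ steps of $P_0$. ∎
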